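# The generalized gradient of the optimal value of a linear program with respect to its matrix: a short proof and one exceptional case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z(A)$ be the optimal value of the linear program $\max\{c^Tx: Ax=b,\ x\ge 0\}$. A theorem of De Wolf and Smeers (2021) states that, if $z$ is finite and Lipschitz near $A$, its Clarke generalized gradient at $A$ is the convex hull of the matrices $-ux^T$, where $u$ is dual optimal and $x$ is primal optimal. We give a short proof based on one rank-one perturbation and on duality. It uses no bases and does not assume bounded optimal sets. It also shows that the statement has exactly one exception: the formula is false when $b=0$, $c\le 0$ and both optimal sets contain a nonzero vector.

**Keywords:** Linear programming; Sensitivity analysis; Clarke generalized gradient

## 1. Introduction

We study how the optimal value of a linear program reacts to changes in its constraint matrix. For changes in the right-hand side the answer is classical: the value of a maximization problem is concave, and its supergradients are the optimal dual solutions. As a function of the matrix, the value is in general neither convex nor concave, and the natural substitute is the generalized gradient of Clarke.

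De Wolf and Smeers (2021, Theorem 5.1) described this set, at a matrix near which the value is finite and Lipschitz, as the convex hull of the negated outer products of optimal dual and primal solutions. The purpose of this paper is to give a simpler proof.

The idea is to evaluate Clarke's difference quotient from a well-chosen base point. Given an optimal pair $(u,x)$ and a direction $E$, and provided $b\neq0$, we move the base point by a rank-one matrix whose effect on $x$ cancels that of $E$. Then $x$ bounds one term of the quotient and $u$ bounds the other. The resulting inequality serves for both inclusions of the theorem.

The published statement needs one correction. It is false when $b=0$, $c\le0$ and both optimal sets contain a nonzero vector, a situation in which the value function is identically zero. We prove it in every other case, under its original hypotheses.

Section 2 reviews earlier work and Section 3 collects the standard facts that we use. Section 4 proves the inequality and deduces the gradient at points of differentiability. Section 5 proves the theorem and discusses its hypotheses. Section 6 applies it to matrices that depend on parameters, and Section 7 concludes.

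## 2. Earlier work on derivatives of optimal value functions

The study of matrix perturbations goes back to Mills (1956) and Williams (1963). Under regularity conditions, they expressed the one-sided directional derivative of the value as a max-min over the optimal primal and dual solutions. Robinson (1977) showed that the solutions are stable under perturbation of all the data exactly when both optimal sets are bounded. Freund (1985) obtained the gradient $-ux^T$ in the nondegenerate case.

For nonlinear programs, Gauvin (1979) estimated the generalized gradient with respect to the right-hand side. Gauvin and Dubeau (1982) extended the estimate to general parameters. Under a constraint qualification and a compactness assumption, the generalized gradient is contained in the convex hull of the parameter gradients of the Lagrangian. More recently, Bolte, Pauwels and Traoré (2026) proved, for semialgebraic programs under assumptions of the same kind, that these gradients give the true gradient almost everywhere. They also showed by an example that they need not be Clarke subgradients. Results of this type therefore give only one of the two inclusions.

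The closest work is that of De Wolf and Smeers (2021), to whom the formula is due. Theirs is the only earlier proof of the equality that we know. It starts from Freund's theorem and from the boundedness of the optimal sets, for which it refers to Renegar (1994). It then distinguishes one optimal basis from several, perturbs columns to isolate a given basis, and extracts a recurring basis along a sequence of matrices. Finally it decomposes optimal solutions into extreme ones. None of these steps is needed below.

Our tools are familiar ones. Bounding a perturbed value by unperturbed solutions is the usual device in the theory of marginal values, and rank-one corrections are common in perturbation theory. The difference quotient of Lemma 4.1 is the one introduced by Michel and Penot (1984). Hiriart-Urruty and Lewis (1999) also used generalized directional derivatives to find a Clarke subdifferential, that of an eigenvalue. What we add is the explicit choice of base point in Lemma 4.1 and the proof built on it.

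## 3. Definitions and standard facts

Fix $b\in\mathbb R^m$ and $c\in\mathbb R^n$. For an $m\times n$ matrix $A$, let

$$z(A)=\sup\{c^Tx:\ Ax=b,\ x\ge0\},$$

and let $\operatorname{dom}(z)$ be the set of matrices for which this value is finite. The dual problem is $\min\{b^Tu: A^Tu\ge c\}$. By linear programming duality, for $A\in\operatorname{dom}(z)$ the primal and dual optimal sets are nonempty and equal to

$$X(A)=\{x\ge0:\ Ax=b,\ c^Tx=z(A)\},\qquad U(A)=\{u:\ A^Tu\ge c,\ b^Tu=z(A)\}. \tag{1}$$

Norms are Euclidean, and matrices carry the inner product $\langle G,E\rangle=\sum_{i,j}G_{ij}E_{ij}$. Thus $\langle ux^T,E\rangle=u^TEx$ and $\|ux^T\|=\|u\|\,\|x\|$.

**Definition 3.1.** Let $f$ be Lipschitz near $A$. Its *generalized gradient* and its *generalized directional derivative* at $A$ are

$$\partial f(A)=\operatorname{conv}\Big\{\lim_{k\to\infty}\nabla f(A_k):\ A_k\to A,\ f\text{ differentiable at }A_k\Big\},$$

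$$f^0(A;E)=\limsup_{A'\to A,\ t\downarrow0}\frac{f(A'+tE)-f(A')}{t}.$$

Besides duality, the proof of the theorem uses only the following property of arbitrary Lipschitz functions.

**Proposition 3.1** (Clarke, 1990, Proposition 2.1.2 and Theorem 2.5.1). *If $f$ is Lipschitz near $A$, then $\partial f(A)$ is bounded, and $G\in\partial f(A)$ if and only if $\langle G,E\rangle\le f^0(A;E)$ for all $E$.*

## 4. The gradient at points of differentiability

In this section $b\neq0$, and we put $w=b/\|b\|^2$, so that $w^Tb=1$.

**Lemma 4.1.** *Let $b\ne0$, let $A$ be an interior point of $\operatorname{dom}(z)$, and let $x\in X(A)$ and $u\in U(A)$. For any $m\times n$ matrix $E$, put $F=-(Ex)(w^TA)$. Then*

$$\liminf_{t\downarrow0}\frac{z(A+tF+tE)-z(A+tF)}{t}\ \ge\ -u^TEx. \tag{2}$$

**Proof.** Let $t>0$ be small. Since $w^TAx=1$, we have $Fx=-Ex$. So $x$ is feasible for $A+tF+tE$, and

$$z(A+tF+tE)\ge z(A).$$

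Now let $y$ be feasible for $A+tF$. This means that $y\ge0$ and $Ay=b+t\theta Ex$, where $\theta=w^TAy$. Multiplying by $w^T$ gives $\theta=1/(1-t\,w^TEx)$. Since $c^Ty\le u^TAy=z(A)+t\theta\,u^TEx$, we obtain

$$z(A+tF)\le z(A)+\frac{t\,u^TEx}{1-t\,w^TEx}.$$

Subtract the two bounds, divide by $t$ and let $t\downarrow0$. □

The lemma gives Freund's formula wherever the gradient exists, whether or not the solutions are unique.

**Proposition 4.1.** *Let $b\neq0$. If $z$ is differentiable at an interior point $A$ of $\operatorname{dom}(z)$, then $\nabla z(A)=-ux^T$ for all $u\in U(A)$ and $x\in X(A)$.*

**Proof.** The left side of (2) equals $\langle\nabla z(A),E\rangle$. Hence $\langle\nabla z(A)+ux^T,E\rangle\ge0$ for every $E$, which forces $\nabla z(A)+ux^T=0$. □

## 5. Characterization of the generalized gradient

**Theorem 5.1.** *Let $A$ be an interior point of $\operatorname{dom}(z)$, and let $z$ be Lipschitz in a neighborhood of $A$. Then*

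$$\partial z(A)=\operatorname{conv}\{-ux^T:\ u\in U(A),\ x\in X(A)\}, \tag{3}$$

*except in the following case, in which (3) is false:*

$$b=0,\qquad c\le0,\qquad X(A)\ne\{0\},\qquad U(A)\neq\{0\}. \tag{4}$$

**Proof.** We assume $b\ne0$ in Steps 1–3 and treat $b=0$ in Step 4.

1. *Every product belongs to $\partial z(A)$.* Let $u\in U(A)$ and $x\in X(A)$. Taking $A'=A+tF$ in Definition 3.1, we get from (2) that $z^0(A;E)\ge\langle-ux^T,E\rangle$ for every $E$. By Proposition 3.1, $-ux^T\in\partial z(A)$. Since $\partial z(A)$ is convex, it contains the right side of (3).

2. *Every limit of gradients is a product.* Let $A_k\to A$ and $\nabla z(A_k)\to G$. Choose $u_k\in U(A_k)$ and $x_k\in X(A_k)$. By Proposition 4.1, $\nabla z(A_k)=-u_kx_k^T$. Since $x_k^TA_k^Tw=1$, the sequence $u_k=-\nabla z(A_k)A_k^Tw$ converges to some $u$. By (1) and the continuity of $z$, we have $u\in U(A)$, and every cluster point of $(x_k)$ lies in $X(A)$.

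   If $(x_k)$ has a cluster point $x$, then $G=-ux^T$. If $u_k=0$ for infinitely many $k$, then $u=0$ and $G=0=-ux^T$ for any $x\in X(A)$. Step 3 shows that one of these two cases occurs, and this completes the proof of (3) for $b\ne0$.

3. *No other case occurs.* Otherwise $\|x_k\|\to\infty$ and $u_k\ne0$ for large $k$. Along a subsequence, $x_k/\|x_k\|\to d$ and $u_k/\|u_k\|\to v$, where $d$ and $v$ are unit vectors. Dividing the conditions on $x_k$ in (1) by $\|x_k\|$ gives $d\ge0$, $Ad=0$ and $c^Td=0$. So $X(A)$ is unbounded. But the products $ux^T$ are bounded, by Step 1 and Proposition 3.1. Therefore $U(A)=\{0\}$, and in particular $c\le0$ and $z(A)=0$.

   It follows that $b^Tu_k=c^Tx_k\le0$, so $b^Tv\le0$. Moreover, $A_k^Tu_k\ge c$ gives $(A^Tv)_j\ge0$ whenever $c_j=0$. The other $c_j$ are negative, so $A^T(\varepsilon v)\ge c$ for small $\varepsilon>0$. Thus $\varepsilon v$ is dual feasible with value at most $0=z(A)$, hence optimal. This contradicts $U(A)=\{0\}$.

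4. *The case $b=0$.* The feasible set is a cone, so $z=0$ on $\operatorname{dom}(z)$ and $\partial z(A)=\{0\}$. Hence (3) holds if and only if $X(A)=\{0\}$ or $U(A)=\{0\}$. It remains to check that $X(A)=\{0\}$ if some $c_j>0$. Suppose that $0\ne x\in X(A)$. With $e_j$ the $j$th unit vector and $\varepsilon>0$, put $y=x+\varepsilon e_j$ and $A'=A-\varepsilon(Ae_j)y^T/\|y\|^2$. Then $y\geq0$, $A'y=0$ and $c^Ty>0$, so $z(A')=+\infty$. Since $A'\to A$ as $\varepsilon\downarrow0$, this contradicts the assumption that $A$ is interior to $\operatorname{dom}(z)$. □

We add three remarks on the hypotheses. None is used in the proof.

**Remark 5.1.** Case (4) does occur. If $b=0$ and $c\le0$, then $z$ vanishes identically, so every matrix satisfies the hypotheses of the theorem. Take $A=(0,\ 1,\ -1)$, $b=0$ and $c=(0,-1,-1)^T$. Then $X(A)=\{(s,0,0)^T:s\ge0\}$ and $U(A)=[-1,1]$. The right side of (3) is a whole line, while $\partial z(A)=\{0\}$.

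**Remark 5.2.** The proof of De Wolf and Smeers works with bounded optimal sets. In that setting Step 3 ends as soon as $X(A)$ is found to be unbounded. Step 4 is also immediate, because a bounded cone is $\{0\}$, and case (4) cannot arise.

However, since $b$ and $c$ are not perturbed, boundedness does not follow from the hypotheses, contrary to their Proposition 5.1. For $A=(1,\ -1)$, $b=1$ and $c=0$, the function $z$ vanishes near $A$ and $X(A)$ is a half-line. Theorem 5.1 covers such cases as well.

**Remark 5.3.** Conversely, the hypotheses hold if $X(A)$ and $U(A)$ are nonempty and bounded. By Robinson (1977), the optimal sets of all matrices near $A$ are then nonempty and lie in a fixed bounded set. For two such matrices $A'$ and $A''$, take $u'\in U(A')$ and $x''\in X(A'')$. Then

$$z(A'')-z(A')\le u'^T(A'-A'')x'',$$

and exchanging $A'$ and $A''$ shows that $z$ is Lipschitz near $A$.

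We illustrate the theorem on a problem in which neither optimal solution is unique:

$$\max\ x_1+x_2-x_3-x_4\quad\text{s.t.}\quad x_1+x_2=1,\quad x_3-x_4=0,\quad x\ge0. \tag{5}$$

Here

$$X(A)=\{(s,1-s,0,0)^T:0\le s\le1\},\qquad U(A)=\{(1,r)^T:-1\le r\le1\}.$$

Both sets are bounded, so the theorem applies. It shows that $\partial z(A)$ is the tetrahedron with vertices $-(1,\pm1)^Te_j^T$, $j=1,2$.

Consider the direction

$$E=\begin{pmatrix}0&0&0&0\\1&-1&0&0\end{pmatrix}. \tag{6}$$

The numbers $-u^TEx=-r(2s-1)$ fill the interval $[-1,1]$, so $z^0(A;E)=1$. Yet $z(A+pE)=1$ for all real $p$, because $(\tfrac12,\tfrac12,0,0)^T$ stays feasible and the value cannot exceed $1$. Inequality (2) would therefore be false with $F=0$: the base point has to move.

## 6. Application to matrices depending on parameters

In design problems, such as the dimensioning of gas networks that motivated De Wolf and Smeers, the matrix is a function $A(p)$ of a vector $p\in\mathbb R^q$ of decisions. Let $\varphi(p)=z(A(p))$.

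**Corollary 6.1.** *Let $A(\cdot)$ be continuously differentiable near $p$. Suppose that $A(p)$ satisfies the hypotheses of Theorem 5.1 and is not in case (4). Then*

$$\partial\varphi(p)\subset\operatorname{conv}\Big\{\Big(-u^T\frac{\partial A}{\partial p_i}(p)\,x\Big)_{i=1,\dots,q}:\ u\in U(A(p)),\ x\in X(A(p))\Big\},$$

*with equality if the derivative of $A(\cdot)$ at $p$ is onto.*

**Proof.** Let $D$ be that derivative and $D^*$ its adjoint. The chain rule of Clarke (1990, Theorem 2.3.10) gives $\partial\varphi(p)\subset D^*\partial z(A(p))$, with equality if $D$ is onto. Now apply (3). □

The inclusion can be strict. For the family $A+pE$ given by (5) and (6), we have $\partial\varphi(0)=\{0\}$, while the right side is $[-1,1]$. When only some coefficients vary, an arbitrary optimal pair therefore need not yield a generalized gradient with respect to the parameters.

## 7. Conclusions

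Wherever the optimal value is finite and Lipschitz near the matrix, the formula of De Wolf and Smeers holds, with the single exception (4). For $b\neq0$ it rests on inequality (2). Read through the generalized directional derivative, this inequality places every product $-ux^T$ in the generalized gradient. Read at points of differentiability, it identifies the gradient, and a passage to the limit gives the opposite inclusion.
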